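\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=cyan,linkcolor=cyan]{hyperref}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\Expect}{\mathbf{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{A Contraction Proof of Convergence\\ for Learning Decision-Focused Uncertainty Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
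\maketitle

\begin{abstract}
We give a simpler proof of the convergence theorem of Wang, Van Parys, and Stellato for learning uncertainty sets in robust optimization.
The theorem says that their augmented Lagrangian method accumulates only at feasible points if the penalty stays bounded, and only at stationary points of the constraint violation if it does not.
Its difficulty lies in the regularity of the solution map of an inner second-order cone program.
The original proof obtains this from a nonsingularity theorem in Euclidean Jordan algebras and two nonsmooth implicit function theorems.
We show instead, from one elementary inequality, that the Douglas--Rachford map of the inner program is a local contraction.
Existence, uniqueness, Lipschitz continuity, and the nonsingularity needed for implicit differentiation all follow.
The proof adds no assumptions and never computes the projection onto the cone or any of its derivatives.
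\end{abstract}

\section{Introduction}

The decisions produced by robust optimization depend strongly on the uncertainty set.
\citet{source} train this set on the quality of the decisions, subject to a conditional value-at-risk (CVaR) constraint.
The training problem is bi-level, and they solve it with an augmented Lagrangian method that differentiates through the inner conic program.
Their main algorithmic result, Theorem~3.2, describes the accumulation points of this method.

Most of the work behind that result concerns the inner solution.
It must be unique and locally Lipschitz in the set parameter, and implicit differentiation must give a valid generalized Jacobian, even where strict complementarity fails.
This is their Theorem~3.1.
To prove it, they eliminate variables to reach the standard form of \citet{ktx}, and invoke two results of that paper to conclude that every Clarke Jacobian of the optimality residual is nonsingular.
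They then apply the implicit function theorems of \citet{clarke} and \citet{blps}.

We avoid all four of these results.
The optimality conditions are the fixed-point equation of a nonexpansive map, and the amount by which this map shrinks a squared distance is a sum of three nonnegative terms.
The regularity assumption prevents the three terms from being small together.
The map is therefore a local contraction, and Banach's fixed-point theorem applies.

\subsection{Our contributions}
We prove Theorem~3.2 of \citet{source} in full, together with their Theorem~3.1 on which it rests.
\begin{itemize}
\item We derive the contraction property directly from primal nondegeneracy and the strong second-order sufficient condition.
All the geometry of the cone that we need is in one short lemma.
There are no spectral decompositions and no enumeration of interior, boundary, and apex configurations.
\item We deduce from this property that the solution map is path differentiable, with the same conservative Jacobian as in the original paper.
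Stationarity of the constraint violation therefore has the same meaning in both papers.
\item Beyond linear algebra and elementary convexity, we use only Moreau's decomposition, Banach's theorem, and the basic calculus of conservative Jacobians recalled in Section~\ref{sec:path}.
\end{itemize}
What we claim as new is the argument for the inner program.
The stability result itself is known, and the final step on the outer loop is the classical one, which the original paper also uses.

\subsection{Related work}

\paragraph{Stability of conic programs.}
\citet{br} characterize strong regularity, in the sense of \citet{robinson}, for second-order cone programs.
\citet{chansun} prove that it is equivalent to primal and dual nondegeneracy, and to nonsingularity of the Clarke Jacobian, for linear semidefinite programs.
\citet{ktx} extend this to symmetric cones.
The passage from the second-order condition to dual nondegeneracy comes from these two papers, and Lemma~\ref{lem:kernel} proves the one implication we need.
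More recent work studies strong regularity through the Aubin property \citep{ccsz,masun,go}.
These papers prove equivalences, often for nonconvex problems, using second-order variational analysis or generalized derivatives of the projection or the normal cone.
We need only sufficiency for a convex problem, and can do without those tools.

\paragraph{Operator splitting.}
Our fixed-point map is the Douglas--Rachford map of \citet{lm}, and identity~\eqref{eq:identity} is a form of the usual calculation showing that it is firmly nonexpansive.
For semidefinite programs, local linear convergence of its iterates under primal and dual nondegeneracy is known \citep{hsz,kjy}.
Such results compare an iterate with a solution, for fixed data.
We compare two arbitrary nearby points, uniformly in the data, and use the estimate to prove stability.
Testing Lipschitz invertibility on limits of two-point difference quotients is an idea of \citet{kummer}.

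\paragraph{Nonsmooth implicit differentiation.}
Conservative Jacobians are due to \citet{bp}.
\citet{blps} differentiate conic programs under an assumed nonsingularity condition, and the last step of Appendix~\ref{appx:solution} is their argument along curves.
Closest in spirit is the work of \citet{bps}, who derive path differentiability from contractivity of a forward-backward map for strongly monotone inclusions.
The optimality system of a linear conic program is not strongly monotone, so the contraction must have another source here.
\citet{dopt} differentiate conic programs under the additional assumption of strict complementarity.

\paragraph{Augmented Lagrangian methods.}
The dichotomy between bounded and unbounded penalties is standard for safeguarded methods; see \citet[Theorem~6.3]{bm} and, for composite problems, \citet{djkm}.

\subsection{Layout of the paper}
Section~\ref{sec:problem} recalls the problem, and Section~\ref{sec:learn} states the algorithm and the two theorems.
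Section~\ref{sec:prob}, which is independent of the main proof, comments on the finite-sample guarantee.
Appendices~\ref{appx:conic} to~\ref{appx:outer} contain the complete proofs of the two theorems.

\section{The optimization problem}
\label{sec:problem}

\subsection{The inner problem}
For a set parameter $\theta\in\reals^q$ and a context $x$, the decision $z(\theta,x)$ minimizes an epigraph variable subject to $g(z,u,x)\le 0$ for all $u$ in an uncertainty set $\mathcal U(\theta,x)$.
As in \citet{source}, this problem enters only through its conic reformulation
\begin{equation}
\label{eq:conic}
\begin{array}{ll}
\mbox{minimize} & c^Tz\\
\mbox{subject to} & Gz+s=h,\quad s\in\K,
\end{array}
\end{equation}
whose variable $z$ contains the decision as a subvector.
The data $\omega=(G,h,c)$ are a function $\omega(\theta,x)$.
The cone $\K\subseteq\reals^m$ is a product of zero cones and second-order cones
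\[
\Q=\{(a_0,\bar a)\mid \|\bar a\|\le a_0\},
\]
where we regard a nonnegative orthant as a product of one-dimensional second-order cones.
All vector norms are Euclidean.
With $\K^\star$ the dual cone, a \emph{primal-dual solution} is a triple $(z,s,r)$ such that
\begin{equation}
\label{eq:kkt}
Gz+s=h,\qquad G^Tr+c=0,\qquad s\in\K,\qquad r\in\K^\star,\qquad s^Tr=0.
\end{equation}

\subsection{Data-driven approximation}
The training variable is $w=(\alpha,\theta)$, where $\alpha\in\reals$ is the CVaR threshold.
We fix compact sets $\W=\mathcal D_\alpha\times\mathcal D_\theta$ and $\mathcal D_x$, samples $(u^i,x^i)$ with $x^i\in\mathcal D_x$ for $i=1,\dots,N$, a performance metric $\Phi_\gamma$, a risk level $\eta\in(0,1)$, and a margin $\kappa$.
Let
\[
\ell_w(u,x)=\alpha+(g(z(\theta,x),u,x)-\alpha)_+/\eta,
\]
and for a batch $B\subseteq\{1,\dots,N\}$ let
\[
\hat F_B(w)=\frac1{|B|}\sum_{i\in B}\Phi_\gamma(z(\theta,x^i),u^i,x^i),
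\qquad
\hat H_B(w)=\Big(\frac1{|B|}\sum_{i\in B}\ell_w(u^i,x^i)-\kappa\Big)_+ .
\]
Writing $F$ and $H$ for these functions on the full sample, the learning problem is
\begin{equation}
\label{eq:sampled}
\begin{array}{ll}
\mbox{minimize} & F(w)\\
\mbox{subject to} & H(w)=0.
\end{array}
\end{equation}

\section{Learning the uncertainty set parameterization}
\label{sec:learn}

\subsection{The stochastic augmented Lagrangian algorithm}
\label{sec:alg}
Let $\Expect_B$ be the average over all batches of a fixed size, and define
\[
\bar H=\Expect_B[\hat H_B],\qquad V=\tfrac12\Expect_B[\hat H_B^2],\qquad L=F+\lambda\bar H+\mu V.
\]
Here $V$ is the constraint violation and $L$ is the augmented Lagrangian.
Jensen's inequality gives $0\le H\le\bar H$.

The algorithm has constants $\sigma>1$ and $\tau\in(0,1)$, and starts from $\lambda^0\in[\lambda^{\min},\lambda^{\max}]$, $\mu^0>0$, and $H_{\rm best}=\infty$.
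Iteration $k=1,2,\dots$ proceeds as follows.
\begin{enumerate}
\item An inner stochastic gradient loop on $L$, with $(\lambda,\mu)=(\lambda^{k-1},\mu^{k-1})$, returns $w^k$.
\item If $\bar H(w^k)\le\tau H_{\rm best}$, then $H_{\rm best}$ is reset to $\bar H(w^k)$, $\mu^k=\mu^{k-1}$, and $\lambda^k$ is the projection of $\lambda^{k-1}+\mu^{k-1}\bar H(w^k)$ onto $[\lambda^{\min},\lambda^{\max}]$.
\item Otherwise, $\mu^k=\sigma\mu^{k-1}$ and $\lambda^k=\lambda^{k-1}$.
\end{enumerate}

\subsection{Path differentiability and conservative Jacobians}
\label{sec:path}

\begin{definition}[Conservative Jacobian]
Let $\phi$ be locally Lipschitz on an open set.
A locally bounded map $J_\phi$ with closed graph, whose values are nonempty sets of matrices, is a \emph{conservative Jacobian} of $\phi$ if along every absolutely continuous curve $\xi$, for almost every $t$,
\[
\tfrac{d}{dt}\phi(\xi(t))=A\dot\xi(t)\quad\text{for all }A\in J_\phi(\xi(t)).
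\]
We then call $\phi$ \emph{path differentiable}.
\end{definition}

The \emph{Clarke Jacobian} of $\phi$ at a point is the convex hull of all limits of ordinary Jacobians at points converging to it.
We use two standard facts \citep[see also][Section~2]{blps} from \citet{bp}.
First, the Clarke Jacobian of a locally Lipschitz map that is definable in an o-minimal structure, for instance a semialgebraic one, is conservative.
Second, conservative Jacobians are preserved by stacking components, by pointwise convex hulls, and by the chain rule, and hence by the sum and product rules.

\begin{assumption}[Definability and local Lipschitzness]
\label{ass:def}
The functions $\Phi_\gamma(\cdot,u,x)$ and $g(\cdot,u,x)$ and the data map $\omega(\theta,x)$ are locally Lipschitz and definable.
\end{assumption}

\begin{assumption}[Regularity]
\label{ass:reg}
At each $(\theta,x)\in\mathcal D_\theta\times\mathcal D_x$, some primal-dual solution of~\eqref{eq:conic} satisfies primal nondegeneracy~\eqref{eq:nondeg} and the strong second-order sufficient condition~\eqref{eq:ssosc}.
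\end{assumption}

Assumption~\ref{ass:def} follows from Assumptions~3.1 and~3.2 of \citet{source}, since their conic data are affine in the parameters of the set and the context-dependent problem data.
Assumption~\ref{ass:reg} is their Assumption~3.3.
We spell out its two conditions in Appendix~\ref{appx:conic}.

We now describe the Jacobian of the solution map.
Let $\Pi$ be the projection onto $\K$ and $J_\Pi$ its Clarke Jacobian.
With $y=(z,r)$ and $s=h-Gz$, conditions~\eqref{eq:kkt} read
\[
R(y;\omega)=\begin{bmatrix}c+G^Tr\\ h-Gz-\Pi(h-Gz-r)\end{bmatrix}=0.
\]
For $P\in J_\Pi(s-r)$, let $[U_P\ S_P]$ be the matrix obtained by differentiating $R$ in $(y,\omega)$ with $P$ in place of the derivative of $\Pi$.
It is polynomial in $(P,y,\omega)$, and
\[
U_P=\begin{bmatrix}0&G^T\\ -(I-P)G&P\end{bmatrix}.
\]

\begin{theorem}[Path differentiability]
\label{thm:path}
Let Assumptions~\ref{ass:def} and~\ref{ass:reg} hold.
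For all $\omega$ in an open set containing $\omega(\mathcal D_\theta\times\mathcal D_x)$, problem~\eqref{eq:conic} has exactly one primal-dual solution, and every $U_P$ at this solution is nonsingular.
The solution $y(\omega)$ is locally Lipschitz, with conservative Jacobian
\begin{equation}
\label{eq:Jy}
J_y(\omega)=\{-U_P^{-1}S_P\mid P\in J_\Pi(s-r)\}.
\end{equation}
Consequently, near $\mathcal D_\theta\times\mathcal D_x$, the decision $z(\theta,x)$ is locally Lipschitz in $(\theta,x)$ and path differentiable in $\theta$.
A conservative Jacobian $J_z$ is given by the decision rows of $J_yJ_\omega$, for any conservative Jacobian $J_\omega$ of $\omega(\cdot,x)$.
\end{theorem}

The proof is in Appendix~\ref{appx:solution}.
Applying the chain rule to $J_z$ and to conservative Jacobians of $\Phi_\gamma$, $g$, and $(\cdot)_+$, and then taking convex hulls, gives conservative Jacobians $J_{\hat F_B}$ and $J_{\hat H_B}$ near $\W$.
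Therefore
\begin{equation}
\label{eq:JL}
\begin{gathered}
J_F=\Expect_B[J_{\hat F_B}],\qquad J_{\bar H}=\Expect_B[J_{\hat H_B}],\qquad J_V=\Expect_B[\hat H_BJ_{\hat H_B}],\\
J_L=J_F+\lambda J_{\bar H}+\mu J_V
\end{gathered}
\end{equation}
are conservative Jacobians of $F$, $\bar H$, $V$, and $L$.
A point $w$ is \emph{stationary} for $L$ if $0\in J_L(w)$, and for $V$ if $0\in J_V(w)$.

\subsection{Convergence analysis}

\begin{theorem}[Accumulation points]
\label{thm:main}
Let Assumptions~\ref{ass:def} and~\ref{ass:reg} hold.
Suppose that each $w^k$ lies in $\W$ and is stationary for $L$ at $(\lambda^{k-1},\mu^{k-1})$.
Let $\bar w$ be an accumulation point of $\{w^k\}$.
If $\{\mu^k\}$ is bounded, then $\bar w$ is feasible for~\eqref{eq:sampled}.
Otherwise, $\bar w$ is stationary for $V$.
\end{theorem}

The proof is in Appendix~\ref{appx:outer}.

\begin{remark}
This contains Theorem~3.2 of \citet{source}, which makes the same hypothesis on the inner loops.
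The map $J_V$ is theirs.
Each element of their $J_L$ is a batch average of vectors in $J_{\hat F_B}+(\lambda+\mu\hat H_B)J_{\hat H_B}$, and so lies in our $J_L$.
Their stationarity hypothesis therefore implies ours.
Our statement holds for each realization of the batches, which gives their almost sure conclusion.
Their step-size assumption serves only to motivate the hypothesis on the inner loops, and is not needed.
\end{remark}

\section{Probabilistic guarantees of constraint satisfaction}
\label{sec:prob}
The finite-sample results of \citet{source} use the inner program only to verify that $\ell_w$ is Lipschitz in $w$.
Theorem~\ref{thm:path} and compactness give this whenever $g$ is uniformly Lipschitz in $z$.
For completeness, we prove their guarantee for the joint distribution, their Theorem~4.1, with a smaller constant.
We use the standard covering argument \citep[cf.][]{wa} and claim no novelty for it.

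\begin{proposition}[Finite-sample guarantee]
Let the samples be independent copies of $(u,x)$.
Suppose that, for $w\in\W$, we have $\|w\|\le w^{\max}$, and that $\ell_w(u,x)$ lies in a fixed interval of length $C>0$ and is $CL_\psi$-Lipschitz in $w$.
Let $t>0$, $\epsilon\ge0$, and $\kappa\le-\epsilon-Ct$.
Outside an event of probability at most $(1+4L_\psi w^{\max}/t)^{q+1}e^{-Nt^2/2}$, every $w\in\W$ with $H(w)\le\epsilon$ satisfies $\prob(g(z(\theta,x),u,x)\le0)\ge1-\eta$.
\end{proposition}

\begin{proof}
Call $w\in\W$ bad if $\Expect[\ell_w]>0$.
At any other point the CVaR of $g$ is nonpositive, so the chance constraint holds.
Fix a maximal set of bad points at mutual distances greater than $\delta=t/(2L_\psi)\in(0,\infty]$.
By comparing volumes, it has at most $(1+2w^{\max}/\delta)^{q+1}$ elements.
If a bad $w$ has $H(w)\le\epsilon$, then the sample mean of $\ell_w$ is at most $-Ct$.
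At a chosen point $w'$ within $\delta$ of $w$, the sample mean is then at most $-Ct/2$, although $\Expect[\ell_{w'}]>0$.
By Hoeffding's inequality this has probability at most $e^{-Nt^2/2}$ for each $w'$, and a union bound finishes the proof.
\end{proof}

\section{Conclusions and discussion}
Everything the convergence theorem needs from the inner program follows from a single contraction estimate.
The shape of the cone enters only through Lemma~\ref{lem:cone}, and Remark~\ref{rem:psd} shows that the same proof covers semidefinite reformulations.
The contraction factor comes from compactness and is not explicit.
Like the original theorem, the result assumes that the inner loops reach stationary points, and it does not assert convergence of the whole sequence.

\appendix

\section{Conic reformulation and regularity conditions}
\label{appx:conic}
We write $a_j=(a_{j0},\bar a_j)$ for the part of a vector $a\in\reals^m$ in the $j$th second-order block.
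Fix a primal-dual solution $(z,s,r)$.
Let $\T=\operatorname{cl}(\K-\reals_+s)$ be the tangent cone to $\K$ at $s$, and let $\lin\T=\T\cap(-\T)$.
\emph{Primal nondegeneracy} means
\begin{equation}
\label{eq:nondeg}
\range G+\lin\T=\reals^m .
\end{equation}
Since $c=-G^Tr$, the critical cone is $\mathcal C=\{d\mid -Gd\in\T\cap r^\perp\}$.
The Lagrangian of~\eqref{eq:conic} has zero Hessian, so the \emph{strong second-order sufficient condition} of \citet{br} involves only the curvature term:
\begin{equation}
\label{eq:ssosc}
\sum_j\frac{r_{j0}}{s_{j0}}\big(\|\bar a_j\|^2-a_{j0}^2\big)>0
\qquad\text{whenever } a=-Gd,\quad 0\ne d\in\spn\mathcal C .
\end{equation}
The sum runs over the blocks in which $s_j$ is a nonzero boundary point of the cone.

On a single block we use the familiar symmetric bilinear product $a\circ r=(a^Tr,\ a_0\bar r+r_0\bar a)$ \citep{ag}.

\begin{lemma}[One cone]
\label{lem:cone}
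Let $s,r\in\Q$.
\begin{enumerate}
\item[(i)] $\|s\circ r\|^2\le4s_0r_0\,s^Tr$.
\item[(ii)] If $a\circ r=0$, then $a$ is a difference of two elements of $\Q\cap r^\perp$, and $r_0(\|\bar a\|^2-a_0^2)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), we have $\|s_0\bar r+r_0\bar s\|^2\le2s_0^2r_0^2+2s_0r_0\bar s^T\bar r=2s_0r_0\,s^Tr$.
The same bound holds for $(s^Tr)^2$, because $0\le s^Tr\le2s_0r_0$.

Part (ii) is clear for $r=0$.
Otherwise $r_0>0$, and $r_0\bar a=-a_0\bar r$ gives $\|\bar a\|\le|a_0|$.
Thus $a$ or $-a$ lies in $\Q\cap r^\perp$.
Also $r_0\|\bar a\|^2=-a_0\bar a^T\bar r=r_0a_0^2$, since $a^Tr=0$.
\end{proof}

The next lemma is our only use of the two regularity conditions.

\begin{lemma}[No degenerate directions]
\label{lem:kernel}
Let $(z,s,r)$ satisfy~\eqref{eq:kkt}, \eqref{eq:nondeg}, and~\eqref{eq:ssosc}.
\begin{enumerate}
\item[(i)] If $G^Tb=0$ and $s_j\circ b_j=0$ for all $j$, then $b=0$.
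\item[(ii)] If $a=-Gd$ vanishes on the zero blocks and $a_j\circ r_j=0$ for all $j$, then $d=0$.
In particular, $G$ is injective.
\end{enumerate}
\end{lemma}

\begin{proof}
Every vector in $\K^\star\cap s^\perp$, including $r$, is nonnegative on $\T$ and hence orthogonal to $\lin\T$.

In (i), $b$ is a difference of two such vectors, by Lemma~\ref{lem:cone}(ii) and because $\K^\star$ is unrestricted on the zero blocks.
So $b$ is orthogonal to both summands in~\eqref{eq:nondeg}.

In (ii), Lemma~\ref{lem:cone}(ii) gives $a=p-p'$ with $p,p'\in\K\cap r^\perp$.
By~\eqref{eq:nondeg}, write $p'=-Gd'+e$ with $e\in\lin\T$.
Then $-Gd'=p'-e$ and $-G(d+d')=p-e$ both lie in $\T\cap r^\perp$, so $d=(d+d')-d'\in\spn\mathcal C$.
Each term of~\eqref{eq:ssosc} vanishes by Lemma~\ref{lem:cone}(ii), which forces $d=0$.
\end{proof}

\section{Proof of path differentiability of the solution map}
\label{appx:solution}
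We prove Theorem~\ref{thm:path}.
Fix data $\omega^\star$ with a solution $(z^\star,s^\star,r^\star)$ as in Assumption~\ref{ass:reg}, and put $v^\star=s^\star-r^\star$.
By Lemma~\ref{lem:kernel}, $G$ is injective for $\omega$ near $\omega^\star$.
There, the orthogonal projector $E=G(G^TG)^{-1}G^T$ onto $\range G$ is smooth in $\omega$.

The decomposition of \citet{moreau} writes each $v\in\reals^m$ uniquely as $v=s-r$ with $s\in\K$, $r\in\K^\star$, and $s^Tr=0$, namely with $s=\Pi(v)$.
In these terms the Douglas--Rachford map is
\[
T_\omega(v)=Es-(I-E)r+(I-E)h+G(G^TG)^{-1}c .
\]
We have
\[
v-T_\omega(v)=(I-E)(s-h)-G(G^TG)^{-1}(G^Tr+c),
\]
and the two terms on the right are orthogonal.
Thus $v$ is a fixed point exactly when $h-s\in\range G$ and $G^Tr+c=0$.
Fixed points therefore correspond one-to-one to primal-dual solutions, with $z=(G^TG)^{-1}G^T(h-s)$.

\begin{proposition}[Local contraction]
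\label{prop:contract}
There are $\rho<1$ and a closed ball $\mathcal B$ centered at $v^\star$ such that $T_\omega$ is $\rho$-Lipschitz on $\mathcal B$ for all $\omega$ near $\omega^\star$.
\end{proposition}

\begin{proof}
For distinct points with decompositions $v=s-r$ and $v'=s'-r'$, set
\[
a=\frac{s'-s}{\|v'-v\|},\qquad b=\frac{r'-r}{\|v'-v\|},\qquad
\varepsilon=-a^Tb=\frac{r^Ts'+s^Tr'}{\|v'-v\|^2}\ge0 .
\]
Then $1=\|a-b\|^2=\|a\|^2+\|b\|^2+2\varepsilon$, while the difference quotient of $T_\omega$ is $Ea-(I-E)b$.
By Pythagoras,
\begin{equation}
\label{eq:identity}
1-\frac{\|T_\omega(v')-T_\omega(v)\|^2}{\|v'-v\|^2}=\|(I-E)a\|^2+\|Eb\|^2+2\varepsilon .
\end{equation}
Each block contributes a nonnegative amount to $s^Tr$, $r^Ts'$, and $s^Tr'$.
Lemma~\ref{lem:cone}(i) therefore gives first $s_j\circ r_j=0$, and then
\begin{equation}
\label{eq:products}
\|a_j\circ r_j\|^2=\frac{\|s'_j\circ r_j\|^2}{\|v'-v\|^2}\le4s'_{j0}r_{j0}\,\varepsilon,
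\qquad
\|s_j\circ b_j\|^2=\frac{\|s_j\circ r'_j\|^2}{\|v'-v\|^2}\le4s_{j0}r'_{j0}\,\varepsilon .
\end{equation}

If the proposition fails, then~\eqref{eq:identity} tends to zero along some sequence with $\omega\to\omega^\star$ and $v,v'\to v^\star$.
Along it, $\varepsilon\to0$, and $s,s'\to s^\star$ and $r,r'\to r^\star$ by continuity of $\Pi$.
Pass to a subsequence on which the bounded pair $(a,b)$ converges to some $(a^\star,b^\star)$.
By~\eqref{eq:identity}, $a^\star\in\range G^\star$ and $(G^\star)^Tb^\star=0$.
By~\eqref{eq:products}, $a^\star_j\circ r^\star_j=0$ and $s^\star_j\circ b^\star_j=0$ for all $j$.
Also $a^\star$ vanishes on the zero blocks, as $s$ and $s'$ do.
Lemma~\ref{lem:kernel} gives $a^\star=b^\star=0$, contradicting $\|a^\star-b^\star\|=1$.
\end{proof}

\paragraph{Existence and uniqueness.}
Let $\delta$ be the radius of $\mathcal B$.
For $\omega$ near $\omega^\star$ we have $\|T_\omega(v^\star)-v^\star\|<(1-\rho)\delta$, so $T_\omega$ maps $\mathcal B$ into its interior.
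By Banach's theorem it has exactly one fixed point $v(\omega)$ in $\mathcal B$, and this point is interior.
The solutions of~\eqref{eq:kkt} form a convex set, because the two linear equations turn $s^Tr$ into $h^Tr+c^Tz$.
The fixed points $s-r$ thus form a convex set with an isolated point, so $v(\omega)$ is the only one.

\paragraph{Lipschitz continuity.}
For $\omega$ and $\omega'$ near $\omega^\star$, the triangle inequality gives
\[
(1-\rho)\|v(\omega)-v(\omega')\|\le\sup_{v\in\mathcal B}\|T_\omega(v)-T_{\omega'}(v)\|=O(\|\omega-\omega'\|).
\]
Since $\Pi$ is Lipschitz, $s$, $r$, and $z$ are also Lipschitz in $\omega$ near $\omega^\star$.

\paragraph{Nonsingularity.}
Let $P\in J_\Pi(v(\omega))$ and $M=EP+(I-E)(I-P)$.
Then $\|M\|\le\rho$.
Indeed, when $P$ is the derivative of $\Pi$ at an interior point of $\mathcal B$, the matrix $M$ is the derivative of $T_\omega$ there, and the bound passes to limits and convex combinations.

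Suppose that $(d,b)\in\ker U_P$, and put $a=-Gd$.
The two block rows say that $Eb=0$ and $P(a-b)=a$.
Hence $M(a-b)=Ea-(I-E)b=a-b$, and $\rho<1$ gives $a=b$.
Then $a=Ea=Eb=0$, so $b=0$, and $d=0$ because $G$ is injective.
The square matrix $U_P$ is therefore nonsingular.

\paragraph{Conclusion.}
The statements above hold on an open neighborhood of each $\omega^\star$, and so on the union of these neighborhoods.
The projection $\Pi$ is semialgebraic by Moreau's description of its graph.
Hence $J_\Pi$ is conservative, and by the chain rule the matrices $[U_P\ S_P]$ form a conservative Jacobian of $R$.

The map~\eqref{eq:Jy} has nonempty values.
It is locally bounded and has a closed graph, because $J_\Pi$ has these properties and $-U_P^{-1}S_P$ is continuous in $(P,y,\omega)$ wherever $U_P$ is nonsingular.
If $\omega(t)$ is absolutely continuous, then so is $y(t)=y(\omega(t))$.
Differentiating $R(y(t);\omega(t))=0$ gives, for almost every $t$ and all $P\in J_\Pi(s(t)-r(t))$,
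\[
U_P\dot y+S_P\dot\omega=0,\qquad\text{that is,}\qquad \dot y=-U_P^{-1}S_P\dot\omega .
\]
So $J_y$ is conservative.
Composing with the data map, which is locally Lipschitz and definable, proves the claims about $z(\theta,x)$. \qed

\begin{remark}
\label{rem:psd}
For a positive semidefinite block, use the matrix product in place of $\circ$.
For $X,Y\succeq0$, the factorization $XY=X^{1/2}(X^{1/2}Y^{1/2})Y^{1/2}$ gives $\|XY\|_F^2\le\|X\|\|Y\|\tr(XY)$.
If $A$ is symmetric and $AY=0$, then its positive and negative parts also annihilate $Y$, and the semidefinite curvature term $2\tr(YAX^\dagger A)$ \citep[see][]{chansun} vanishes.
These are the two parts of Lemma~\ref{lem:cone}.
Theorems~\ref{thm:path} and~\ref{thm:main} therefore also hold with such blocks, once this term, with slack $X$ and multiplier $Y$, is added to~\eqref{eq:ssosc}.
\end{remark}

\section{Convergence analysis of the outer loop}
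\label{appx:outer}
We prove Theorem~\ref{thm:main}.
By Theorem~\ref{thm:path}, $\bar H$ is continuous on the compact set $\W$, and $J_F$, $J_{\bar H}$, and $J_V$ are bounded there and have closed graphs.

If $\{\mu^k\}$ is bounded, step~3 of the algorithm runs only finitely often.
Then $\bar H(w^{k+1})\le\tau\bar H(w^k)$ for all large $k$, so $0\le H(\bar w)\le\bar H(\bar w)=0$.

Otherwise $\mu^k\to\infty$, as the sequence is nondecreasing.
By stationarity and~\eqref{eq:JL}, the set $J_V(w^k)$ contains an element of
\[
-\big(J_F(w^k)+\lambda^{k-1}J_{\bar H}(w^k)\big)/\mu^{k-1}.
\]
These elements tend to zero, since $\lambda^{k-1}\in[\lambda^{\min},\lambda^{\max}]$.
The graph of $J_V$ is closed, so $0\in J_V(\bar w)$. \qed

\end{document}
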